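# A Nested PIR Protocol for Linear Codes That Achieves Capacity in Dimension Two and Binary Redundancy Two for Any Number of Files

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a private information retrieval (PIR) protocol for $f\ge2$ files that are encoded separately by an arbitrary linear code and stored on noncolluding nodes, whose responses may differ in length. The rate of Lin, Kumar, Rosnes, and Graell i Amat is governed by a single ratio $\kappa/\nu$. The new protocol runs several ratios at once and lets them share side information. Its rate is never below that rate or its later asymmetric refinement. On a sequence of codes, it exceeds both by an unbounded factor when $f$ is large. Together with a converse that also covers nonlinear protocols, it determines the PIR capacity, for every $f$, of all codes of dimension two, all binary codes of redundancy two, and stars of overlapping maximum distance separable (MDS) codes whose parameters satisfy two explicit conditions.

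## I. Introduction

In private information retrieval (PIR), introduced by Chor *et al.* [1], a user downloads one of $f$ files from $n$ nodes while hiding its index from each node. For large files, efficiency is measured by the PIR rate, the file size divided by the total download. Its supremum is the PIR capacity. Sun and Jafar [2] found the capacity for replicated storage. Banawan and Ulukus [3] found it for an $[n,k]$ maximum distance separable (MDS) code. With

$$\phi_t(x)\triangleq1+x+\dots+x^{t-1},\qquad \psi_t(x)\triangleq x\,\phi_t(x),$$

this *MDS-PIR capacity* is $1/\phi_f(k/n)$.

Lin *et al.* [4], [5] treated arbitrary linear codes. Suppose that a binary $\nu\times n$ matrix has column weight $\kappa$ and that the support of each row contains an information set. By [4, Th. 1], the first of the rates

$$\frac{k}{n\,\psi_f(\kappa/\nu)}\ \le\ \frac1{\phi_f(\kappa/\nu)}\tag{1}$$

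is then achievable. The same authors later achieved the second rate by allowing responses of unequal length [6, Protocol A]. They also proved that both rates equal the capacity when $\kappa/\nu=k/n$, in which case the code is called *MDS-PIR capacity-achieving*. Two further protocols appear in [6]. Protocol B handles direct sums of such codes, and Protocol C is a code-dependent construction whose rate does not depend on $f$. The capacity of the remaining codes was left open there.

In this paper, we replace the single ratio $\kappa/\nu$ by a matrix of ratios (Theorem 1). The main observation is that the side information downloaded for one ratio spans a complete set of side information for every smaller ratio (Lemma 1). Parts of the code with different redundancy can therefore work at different ratios and still help each other. We then prove that the protocol achieves capacity, for every $f\ge2$, for

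- stars of overlapping MDS codes satisfying (8) and (9) below (Theorem 2),
- all binary $[n,n-2]$ codes (Corollary 3), and
- all $[n,2]$ codes over any finite field (Theorem 3).

We do not claim optimality for every linear code. As in [4], the number of stripes is exponential in $f$.

Several tools come from earlier work. Balancing the numbers of sums over all subsets of files, and the file-by-file converse, are from [2], [3]. Random invertible precoding is from [7]. Combining several side information symbols into a longer sum was used for replicated storage in [8], which also has a converse with unequal responses. Our entries of ratio zero play the role of the file-independent queries of [5], [9]. Conditioning a converse on the contents of a set of nodes appears in [10].

*Notation:* Let $\mathbb N_a=\{1,\dots,a\}$. For a real vector $\boldsymbol y$, put $y(\mathcal F)=\sum_{j\in\mathcal F}y_j$. The complement of $\mathcal F$ is $\mathcal F^c$. Entropies are in $q$-ary units, $0^0=1$, and $\phi_0=0$.

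## II. Preliminaries and System Model

### A. Definitions

Let $\mathcal C$ be an $[n,k]$ code over $\mathrm{GF}(q)$ whose generator matrix has columns $\boldsymbol g_1,\dots,\boldsymbol g_n$. For $\mathcal F\subseteq\mathbb N_n$, let $r(\mathcal F)$ be the rank of the columns indexed by $\mathcal F$.

**Definition 1.** An *information set* is a set of $k$ coordinates of rank $k$. The convex hull of the indicator vectors of the information sets is denoted by $\mathcal B$.

We use the following elementary fact freely. A rational vector with entries in $[0,1]$ and integer sum $d$ is the mean indicator vector of a random $d$-subset with rational probabilities.

### B. System Model

The files $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(f)}$, $f\ge2$, are independent uniform $\beta\times k$ matrices over $\mathrm{GF}(q)$. Their rows are called stripes. Node $j$ stores $Z_j=(\boldsymbol X^{(m)}\boldsymbol g_j)_{m\in\mathbb N_f}$.

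### C. Privacy Model

To retrieve file $m$, the user draws queries $Q=(Q_1,\dots,Q_n)$ independently of the files. Node $j$ returns a string $A_j$, which is an arbitrary function of $(Q_j,Z_j)$ with length determined by $Q_j$. Write $A=(A_1,\dots,A_n)$. We require:

- *Privacy:* the distribution of each $Q_j$ does not depend on $m$.
- *Recovery:* $\mathsf H(\boldsymbol X^{(m)}\mid A,Q)=0$.

**Definition 2.** Let $\mathsf D$ be the expected total number of downloaded symbols. The *cost* of a protocol is $\mathsf D/\beta$, and its *PIR rate* is $\beta k/\mathsf D$. The infimum of the cost over all $\beta$ and all protocols is denoted by $\Delta_f(\mathcal C)$. Thus the PIR capacity of $\mathcal C$ is $k/\Delta_f(\mathcal C)$.

## III. PIR Protocol with Nested Side Information

### A. PIR Plans

The following object takes the place of the rate matrix of [4].

**Definition 3.** Consider three $\nu\times n$ matrices. The rows of the first, $(\lambda_{u,j})$, are indicator vectors of information sets $\mathcal I_u$. The other two contain rational *ratios* $\sigma_{u,j}\in[0,1]$ and *widths* $w_{u,j}\in[0,1]$. Let $\mathbb E$ denote expectation over a uniformly random row, whose index we omit. The matrices form a *PIR plan* if the following hold.

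1. In each row $u$, the pairs $(\sigma_{u,j},w_{u,j})$ are totally ordered componentwise, and each $\boldsymbol g_j$ is spanned by those $\boldsymbol g_i$, $i\in\mathcal I_u$, whose pair is at least that of $j$.
2. $\mathbb E[w_j(\lambda_j-\sigma_j)\mid\sigma_j]\ge0$ for every $j$.
3. The vector $\boldsymbol b$ with $b_j=\mathbb E\big[w_j\big(1-(\lambda_j-\sigma_j)\phi_{f-1}(\sigma_j)\big)\big]$ lies in $\mathcal B$.

We usually specify a plan by describing a random row with rational probabilities. We call it *calibrated* if

$$w_j=\sigma_j\quad\text{and}\quad\Pr[j\in\mathcal I\mid\sigma_j]=\sigma_j\qquad\text{for all }j.\tag{2}$$

Under (2), the pairs are totally ordered, Condition 2 holds with equality, and $b_j=\Pr[j\in\mathcal I]$. Only the spanning requirement then needs to be checked.

We next describe the side information. Let $\mathcal M$ be the set of the $f-1$ undesired files, $\mathbb K$ a finite field, and $L$ a positive integer. Consider vectors $\boldsymbol v=(\boldsymbol v_i)_{i\in\mathcal M}$ with components $\boldsymbol v_i\in\mathbb K^L$. The *type* of $\boldsymbol v$ is $\{i:\boldsymbol v_i\ne\boldsymbol0\}$. We always choose $L$ so that the counts below are integers.

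**Definition 4.** A *$(\sigma,w)$-family* is a list with

$$Lw\,\sigma^{f-1-|\mathcal T|}(1-\sigma)^{|\mathcal T|-1}$$

vectors of each nonempty type $\mathcal T\subseteq\mathcal M$, such that for every $i\in\mathcal M$ the nonzero $i$-components are linearly independent.

By the binomial theorem, a family has $Lw\,\phi_{f-1}(\sigma)$ members, and exactly $Lw$ of them involve any given file.

**Lemma 1.** Let $|\mathbb K|\ge f$, $\sigma'\le\sigma$, and $w'\le w$. The span of any $(\sigma,w)$-family contains a $(\sigma',w')$-family.

*Proof:* Assume $w'>0$, since otherwise the new family is empty. Write each new vector of intended type $\mathcal T'$ as a combination, with its own indeterminate coefficients, of all old vectors whose type is contained in $\mathcal T'$. Call these old vectors its neighbors.

Fix $i\in\mathcal M$, and consider only the $Lw$ old and $Lw'$ new vectors whose type contains $i$. A uniformly chosen old vector involves each other file independently with probability $1-\sigma$. For a new vector, this probability is $1-\sigma'\ge1-\sigma$. The two choices can therefore be coupled so that the old vector is always a neighbor of the new one. For any set $\mathcal A$ of new vectors with neighborhood $N(\mathcal A)$, this gives

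$$\frac{|\mathcal A|}{Lw'}\le\frac{|N(\mathcal A)|}{Lw},$$

and hence $|\mathcal A|\le|N(\mathcal A)|$. By Hall's marriage theorem, the new vectors can be matched to distinct neighbors. Thus some maximal minor of their $Lw'\times Lw$ coefficient matrix is a nonzero polynomial.

The product of these $f-1$ minors has degree less than $f$ in each variable, so it is nonzero at some point over $\mathbb K$. At that point, for every $i$, the new $i$-components are independent combinations of independent vectors. In particular, every new vector has its intended type. ∎

**Example 1.** With two undesired files $b$ and $c$, the sums $b_1,\ c_1,\ b_2+c_2$ form a family of ratio $1/2$. Their span contains $b_1+c_1,\ b_2+c_2$, a family of ratio $0$ and the same width.

### B. PIR Protocol

Fix a plan. Since $\boldsymbol b$ is a rational point of $\mathcal B$, we can choose $L$ so that $\nu L\boldsymbol b$ is the sum of the indicator vectors of information sets $\mathcal J_1,\dots,\mathcal J_{\nu L}$. Take $\mathbb K=\mathrm{GF}(q^e)$ with $|\mathbb K|>\max(f,k\nu L+1)$, and set $\beta=e\nu L$. Grouping stripes $e$ at a time, we regard each file as a $\nu L\times k$ matrix over $\mathbb K$, encoded by the same generator matrix. Let $m$ be the requested index.

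*Step 1. Precoding.* The user draws independent uniform invertible matrices $\boldsymbol S_i$ of order $\nu L$ and defines $\boldsymbol Y^{(i)}=\boldsymbol S_i\boldsymbol X^{(i)}$, $i\in\mathbb N_f$. Each $\boldsymbol Y^{(i)}$ is split into blocks $\boldsymbol Y^{(i)}_u$, $u\in\mathbb N_\nu$, of $L$ stripes. The *wanted symbols* of node $j$ are the entries of $\boldsymbol Y^{(m)}\boldsymbol g_j$ in the stripes $a$ with $j\in\mathcal J_a$. There are $\nu Lb_j$ of them.

*Step 2. Nesting.* For each row $u$, start from the unit vectors, which form a $(1,1)$-family. Apply Lemma 1 to the distinct pairs of the row in decreasing order. This assigns to each node $j$ a $(\sigma_{u,j},w_{u,j})$-family, with larger pairs having larger spans. Put

$$\boldsymbol z_u(\boldsymbol v)=\sum_{i\ne m}\boldsymbol v_i\boldsymbol Y_u^{(i)}.$$

*Step 3. Requests.* For each row $u$, node $j$ is asked for

- $Lw_{u,j}\sigma_{u,j}^{f-1}$ single wanted symbols, and
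- the sum $\boldsymbol z_u(\boldsymbol v)\boldsymbol g_j$ for every $\boldsymbol v$ in its family, with one wanted symbol added if $j\notin\mathcal I_u$.

Since $\sigma^{f-1}+(1-\sigma)\phi_{f-1}(\sigma)=1$, node $j$ has exactly $\nu Lb_j$ places for wanted symbols. Each wanted symbol is used once.

*Step 4. Padding.* Fix a node $j$, a ratio $\sigma$, and a nonempty type $\mathcal T\subseteq\mathcal M$. Consider the sums that come from vectors of type $\mathcal T$ in rows with $\sigma_{u,j}=\sigma$. By Condition 2, at least a fraction $\sigma$ of them do not involve file $m$. Reduce this fraction to exactly $\sigma$ by adding, to each surplus sum, $\varepsilon$ times a so far unused entry of $\boldsymbol Y^{(m)}\boldsymbol g_j$. The constant $\varepsilon\in\mathbb K\setminus\{0\}$ is chosen below.

Finally, each sum is expressed as a linear combination of stored symbols. The sums are sorted, in a fixed order, by the set of files they involve, and their coefficients are sent to the node.

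### C. Achievable PIR Rate

**Theorem 1.** For every linear code $\mathcal C$, every $f\ge2$, and every PIR plan, the rate

$$\mathsf R(\mathcal C)=\frac{k\nu}{\sum_{u,j}w_{u,j}\,\phi_f(\sigma_{u,j})}\tag{3}$$

is achievable. For a calibrated plan, the cost is $\mathbb E\sum_j\psi_f(\sigma_j)=\mathbb E\sum_{j\in\mathcal I}\phi_f(\sigma_j)$.

*Proof: Download.* After Step 4, the number of sums at node $j$ that involve exactly the files in a nonempty set $\mathcal T\subseteq\mathbb N_f$ is

$$L\sum_uw_{u,j}\,\sigma_{u,j}^{f-|\mathcal T|}(1-\sigma_{u,j})^{|\mathcal T|-1}.\tag{4}$$

For $\mathcal T=\{m\}$, this is the count in Step 3. The other cases follow by splitting the counts of Definition 4 in the proportions $\sigma$ and $1-\sigma$.

Summing (4) over the sets containing $m$ gives $L\sum_uw_{u,j}\le\nu L$. Hence there are enough unused entries for Step 4. Summing over all sets and nodes gives $L\sum_{u,j}w_{u,j}\phi_f(\sigma_{u,j})$ symbols of $\mathbb K$. A file has $k\nu L$ such symbols, which gives (3). The calibrated form follows from (2).

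*Privacy.* The numbers (4) do not depend on $m$. Fix a node and a file $i$. The nonzero coefficient vectors that this node applies to $\boldsymbol Y^{(i)}$ are linearly independent. For $i\ne m$, this follows from Definition 4 and the disjointness of the blocks. For $i=m$, they are nonzero multiples of distinct unit vectors. Multiplication by $\boldsymbol S_i$ turns them into a uniformly random list of independent vectors, independently for different files. The distribution of the query is thus determined by (4).

*Recovery.* First ignore the padding. Let $j\notin\mathcal I_u$, and let $\boldsymbol v$ belong to its family in row $u$. By Condition 1, $\boldsymbol g_j$ is a combination of columns $\boldsymbol g_i$, $i\in\mathcal I_u$, whose families contain $\boldsymbol v$ in their spans. Each $\boldsymbol z_u(\boldsymbol v)\boldsymbol g_i$ is a combination of sums returned by node $i$. The user can therefore compute and subtract $\boldsymbol z_u(\boldsymbol v)\boldsymbol g_j$. This reveals all wanted symbols, and so an information set of every stripe of $\boldsymbol Y^{(m)}$.

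This decoder is linear. Applied to the padded responses, it returns $(\boldsymbol I+\varepsilon\boldsymbol M)\boldsymbol y$, where $\boldsymbol y$ lists the $k\nu L$ entries of $\boldsymbol Y^{(m)}$. The matrix $\boldsymbol M$ depends neither on $\varepsilon$ nor on the precoding. The polynomial $\det(\boldsymbol I+\varepsilon\boldsymbol M)$ has constant term $1$ and degree at most $k\nu L$. Choose a nonzero $\varepsilon$ that is not a root. The user then obtains $\boldsymbol Y^{(m)}$, and hence $\boldsymbol X^{(m)}$. ∎

**Corollary 1.** Let $\rho\in(0,1]$ and $\boldsymbol y\in\mathcal B$ be rational, with $y_j\le\rho$ for all $j$. Then there is a calibrated plan of cost $k\phi_f(\rho)$. Consequently, the best rate (3) is at least both rates in (1).

*Proof:* Draw $\mathcal I$ with mean $\boldsymbol y$ and give its members ratio $\rho$. Give a node $j\notin\mathcal I$ ratio $\rho$ with probability $y_j(1-\rho)/(\rho(1-y_j))$, and ratio $0$ otherwise. Node $j$ then has ratio $\rho$ with probability $y_j/\rho$. So (2) and the spanning requirement hold, and the cost is $(k/\rho)\psi_f(\rho)$. Given a matrix as in (1), select an information set in each row and let $\boldsymbol y$ be their average. Then $y_j\le\kappa/\nu$. ∎

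The rate of Protocol B of [6] also comes from a calibrated plan, in which every node is given the code rate of its summand as its ratio.

## IV. Codes for Which the Protocol Achieves Capacity

### A. Converse Inequalities

Fix any protocol. For a set $\mathcal U\subseteq\mathbb N_f$ of unknown files, let $K_{\mathcal U}$ denote all files outside $\mathcal U$. Define

$$x_j^t=\frac1\beta\operatorname*{avg}_{|\mathcal U|=t}\mathsf H(A_j\mid Q_j,K_{\mathcal U}),\qquad0\le t\le f.$$

By privacy, these entropies do not depend on the requested file. They are unchanged if $Q_j$ is replaced by $Q$. The cost is at least $x^f(\mathbb N_n)$. For $\mathcal F\subseteq\mathbb N_n$, define also

$$h^t(\mathcal F)=\frac1\beta\operatorname*{avg}_{|\mathcal U|=t,\ m\notin\mathcal U}\mathsf H_m(A\mid Q,K_{\mathcal U},Z_{\mathcal F}),\qquad0\le t<f.$$

Here $\mathsf H_m$ refers to the retrieval of file $m$, and $Z_{\mathcal F}=(Z_j)_{j\in\mathcal F}$. Both quantities vanish at $t=0$. Since conditioning reduces entropy, $h^t(\mathcal F)$ is nondecreasing in $t$.

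**Lemma 2.** For $1\le t\le f$,

$$x^t(\mathcal F^c)\ge k-r(\mathcal F)+h^{t-1}(\mathcal F).\tag{5}$$

If $r(\mathcal F\cup\{j\})>r(\mathcal F)$ and $t<f$, then

$$h^t(\mathcal F)\ge x_j^t+h^t(\mathcal F\cup\{j\}).\tag{6}$$

If $\boldsymbol y\in\mathcal B$ and $y(\mathcal F)=r(\mathcal F)$, then for $1\le t\le f$,

$$x^t(\mathcal F^c)\ge\sum_{j\notin\mathcal F}y_j\,(1+x_j^{t-1}).\tag{7}$$

*Proof:* Let $m\in\mathcal U$. The responses from $\mathcal F$ are determined by $(Q,Z_{\mathcal F})$. Using recovery,

$$\begin{aligned}\sum_{j\notin\mathcal F}\mathsf H(A_j\mid Q_j,K_{\mathcal U})&\ge\mathsf H_m(A\mid Q,K_{\mathcal U},Z_{\mathcal F})\\&=\beta(k-r(\mathcal F))+\mathsf H_m(A\mid Q,K_{\mathcal U\setminus\{m\}},Z_{\mathcal F}).\end{aligned}$$

Averaging gives (5).

For (6), expand the entropy of $A$ by the chain rule, starting with $A_j$. Given $(Q,K_{\mathcal U})$, the contents $Z_j$ and $Z_{\mathcal F}$ are independent, so the first term averages to $\beta x_j^t$. In the second term, replacing the condition $A_j$ by $Z_j$ cannot increase the entropy.

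For (7), write $\boldsymbol y$ as a mean of information sets $\mathcal I$. Each has $|\mathcal I\cap\mathcal F|=r(\mathcal F)$. Adjoining the elements of $\mathcal I\setminus\mathcal F$ to $\mathcal F$ one at a time therefore raises the rank at every step. By (6), $h^{t-1}(\mathcal F)\ge x^{t-1}(\mathcal I\setminus\mathcal F)$. Now average over $\mathcal I$ and apply (5). ∎

If $\mathcal B$ contains the constant vector $k/n$, then (7) with $\mathcal F=\emptyset$ and Corollary 1 give the known value $\Delta_f=k\phi_f(k/n)$ of [6]. The lemma also shows that any improvement of [4, Th. 1] needs responses of unequal length.

**Corollary 2.** Let $\rho=\max_{\mathcal F\ne\mathbb N_n}(k-r(\mathcal F))/|\mathcal F^c|$. If all nodes must return the same number of symbols, the smallest cost is $n\psi_f(\rho)$, and [4, Th. 1] attains it.

*Proof:* Edmonds' polymatroid theorem [11] implies that, for $\boldsymbol z\ge\boldsymbol0$, some $\boldsymbol y\in\mathcal B$ satisfies $\boldsymbol y\le\boldsymbol z$ if and only if $r(\mathcal F)+z(\mathcal F^c)\ge k$ for all $\mathcal F$. Hence there is a rational $\boldsymbol y\in\mathcal B$ with all $y_j\le\rho$. Write it as the average of $\nu$ information sets with $\nu\rho$ an integer. Filling each column up to weight $\kappa=\nu\rho$ gives a matrix as in (1).

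For a maximizing $\mathcal F$, we have $k=y(\mathcal F)+y(\mathcal F^c)\le r(\mathcal F)+\rho|\mathcal F^c|=k$. So $y(\mathcal F)=r(\mathcal F)$, and $y_j=\rho$ outside $\mathcal F$. Iterating (7) gives $x^f(\mathcal F^c)\ge|\mathcal F^c|\psi_f(\rho)$. Some node therefore returns at least $\beta\psi_f(\rho)$ symbols. ∎

### B. Overlapping MDS Codes

**Definition 5.** Partition $\mathbb N_n$ into $\mathcal P,\mathcal O_1,\mathcal R_1,\dots,\mathcal O_s,\mathcal R_s$, where the overlaps $\mathcal O_i$ may be empty, and let $\mathcal O=\bigcup_i\mathcal O_i$. Choose a *central* MDS code of redundancy $\delta_0$ on $\mathcal P\cup\mathcal O$. For each $i$, choose a *satellite* MDS code of redundancy $\delta_i$ on $\mathcal O_i\cup\mathcal R_i$. Assume $1\le\delta_0\le|\mathcal P|$ and $1\le\delta_i\le|\mathcal R_i|$. The *star code* consists of the words that satisfy all $s+1$ constraints.

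Decoding the constituent codes in turn corrects two kinds of erasure patterns:

- (a) $\delta_i$ erasures in each $\mathcal O_i\cup\mathcal R_i$, and $\delta_0$ in $\mathcal P$;
- (b) $\delta_0$ erasures in $\mathcal P\cup\mathcal O$, and $\delta_i$ in each $\mathcal R_i$.

Thus $k=n-\sum_{i=0}^s\delta_i$, and the complements of these patterns are information sets. Put

$$\rho_0=1-\frac{\delta_0}{|\mathcal P|},\qquad\rho_i=1-\frac{\delta_i}{|\mathcal R_i|}.$$

**Theorem 2.** Suppose that a star code satisfies

$$\frac{\delta_i-|\mathcal O_i|}{|\mathcal R_i|}\le\frac{\delta_0}{|\mathcal P|}\le\frac{\delta_i}{|\mathcal O_i|+|\mathcal R_i|},\qquad i\in\mathbb N_s,\tag{8}$$

where the left inequality is required only if $\mathcal O_i\ne\emptyset$, and

$$\sum_{i=1}^s\frac{\delta_i|\mathcal O_i|}{|\mathcal R_i|}\le\delta_0.\tag{9}$$

Then, for every $f\ge2$,

$$\Delta_f(\mathcal C)=n\psi_f(\rho_0)-\sum_{i=1}^s\omega_i\big(\psi_f(\rho_0)-\psi_f(\rho_i)\big),\qquad\omega_i=|\mathcal R_i|-|\mathcal O_i|\frac{1-\rho_0}{\rho_0-\rho_i},\tag{10}$$

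with $\omega_i=|\mathcal R_i|$ if $\mathcal O_i=\emptyset$. A calibrated plan attains this cost.

*Proof:* By (8), we may order the satellites so that $\rho_0\ge\rho_1\ge\dots\ge\rho_s$. If $\mathcal O_i\ne\emptyset$, set

$$z_i=\frac{|\mathcal R_i|(\rho_0-\rho_i)}{|\mathcal O_i|},\qquad\alpha_i=\frac{1-\rho_0}{z_i}.$$

Condition (8) says that $1-\rho_0\le z_i\le1$, so $0<\alpha_i\le1$. If $\mathcal O_i=\emptyset$, set $\alpha_i=0$. In both cases, $\omega_i=(1-\alpha_i)|\mathcal R_i|$ and

$$(\rho_0-\rho_i)\big(|\mathcal O_i|+\alpha_i|\mathcal R_i|\big)=(1-\rho_i)|\mathcal O_i|.\tag{11}$$

*Achievability.* Let $\mathcal I$ be the complement of the following random pattern of kind (a). Erase a uniform $\delta_0$-subset of $\mathcal P$, and give all of $\mathcal P\cup\mathcal O$ ratio $\rho_0$. Treat each satellite independently.

- With probability $\alpha_i$, give $\mathcal R_i$ ratio $\rho_0$. Erase $\delta_i$ coordinates, with marginal probabilities $1-\rho_0$ on $\mathcal R_i$ and $z_i$ on $\mathcal O_i$. These marginals sum to $\delta_i$.
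- Otherwise, give $\mathcal R_i$ ratio $\rho_i$ and erase a uniform $\delta_i$-subset of $\mathcal R_i$.

Take the widths equal to the ratios. Then (2) holds on $\mathcal P$ and on the $\mathcal R_i$ by construction, and on $\mathcal O_i$ because $\alpha_iz_i=1-\rho_0$.

In the first case, the satellite is decoded from unerased nodes of ratio $\rho_0$. In the second case, $\mathcal O_i$ is unerased, and $\mathcal R_i$ is decoded from unerased nodes of ratio at least $\rho_i$. So $\mathcal O$, and then $\mathcal P$, is determined by unerased nodes of ratio $\rho_0$. This is the spanning requirement, and Theorem 1 gives the cost (10).

*Converse.* For $0\le i\le s$, let $\mathcal P_i=\mathcal P\cup\bigcup_{l\le i}(\mathcal O_l\cup\mathcal R_l)$. Define $\boldsymbol y^i$ to be $\rho_l$ on every $\mathcal R_l$, to be $\rho_l$ on $\mathcal O_l$ for $l\le i$, and to be $1$ on $\mathcal O_l$ for $l>i$. On $\mathcal P$, let it be

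$$\tau_i=\rho_0+\frac1{|\mathcal P|}\sum_{l\le i}(1-\rho_l)|\mathcal O_l|.$$

By (9), $\tau_i\le1$. The vector $\boldsymbol1-\boldsymbol y^i$ is therefore a mean of patterns of kind (b), so $\boldsymbol y^i\in\mathcal B$. Moreover, $y^i(\mathcal P_i^c)$ is the sum of the dimensions of the satellites $l>i$. It is at least $r(\mathcal P_i^c)$, and hence equal to it. By (7),

$$x^t(\mathcal P_i)\ge\sum_{j\in\mathcal P_i}y_j^i(1+x_j^{t-1}).\tag{12}$$

Let $\bar x_j^t=\mathbb E\,\psi_t(\sigma_j)$ for the plan above. These numbers satisfy (12) with equality. Indeed, the difference of the two sides is

$$\mathbb E\sum_{j\in\mathcal P_i}(\sigma_j-y^i_j)\phi_t(\sigma_j)=\phi_t(\rho_0)\Big[(\rho_0-\tau_i)|\mathcal P|+\sum_{l\le i}(\rho_0-\rho_l)\big(|\mathcal O_l|+\alpha_l|\mathcal R_l|\big)\Big],$$

which vanishes by (11).

Since $\tau_i\ge\rho_1\ge\dots\ge\rho_i\ge0$, the restriction of $\boldsymbol y^i$ to $\mathcal P_i$ is a nonnegative combination of the indicator vectors of $\mathcal P_0,\dots,\mathcal P_i$. Induction on $t$ now gives $x^t(\mathcal P_i)\ge\bar x^t(\mathcal P_i)$ for all $i$. For $t=f$ and $i=s$, the right side is (10). ∎

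For these codes, every information set has at least $\rho_0|\mathcal P|$ elements in $\mathcal P$. Hence $\kappa/\nu\ge\rho_0$ in (1). The cost of [4, Th. 1] is thus at least the first term of (10), and that of Protocol A is at least $k\phi_f(\rho_0)$.

**Example 2.** Let $a\ge2$ and $s=1$. Take $|\mathcal P|=a^3$, $\delta_0=1$, $|\mathcal O_1|=\delta_1=a^2$, and $|\mathcal R_1|=a^4$, over a field large enough for the MDS codes. Conditions (8) and (9) hold, with $\rho_0=1-a^{-3}$ and $\rho_1=1-a^{-2}$. Since $n-\omega_1\le a^3+2a^2$, we get $\Delta_f\le3a^6$. For $f\ge a^3$, we have $k\phi_f(\rho_0)\ge a^7/2$. The capacity then exceeds both rates in (1) by a factor of at least $a/6$.

**Corollary 3.** Consider a star code with $s=1$ and $\delta_0=\delta_1=\delta$. Put $p=|\mathcal P|$ and $p'=|\mathcal R_1|$. Suppose that $|\mathcal O_1|\le p'\le p$, and that $\mathcal O_1$ is empty or has at least $\delta$ elements. For every $f\ge2$,

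$$\Delta_f(\mathcal C)=\begin{cases}k\phi_f(k/n),&p\le n/2,\\[1mm](n-\omega)\,\psi_f(1-\delta/p)+\omega\,\psi_f(1-\delta/p'),&p>n/2,\end{cases}$$

where $\omega=p'(2p-n)/(p-p')$.

Every binary $[n,n-2]$ code whose parity-check matrix has no zero column is of this form with $\delta=1$. Here $p\ge p'$ are the two largest column multiplicities. Appending a zero column to the parity-check matrix adds exactly $f$ to $\Delta_f$.

*Proof:* If $p>n/2$, then (8) and (9) hold, and Theorem 2 applies.

Otherwise, choose one set $\mathcal S\in\{\mathcal P,\mathcal O_1,\mathcal R_1\}$ with probability $1-2|\mathcal S|/n$. Erase a uniform $\delta$-subset of each of the other two. This pattern is of kind (a) or (b), and it erases every coordinate with probability $2\delta/n$. So $\mathcal B$ contains the constant vector.

Row operations permute the three nonzero binary columns of length two arbitrarily. We may thus assume that the parity-check matrix has the columns $(1,0)^{\mathsf T}$, $(0,1)^{\mathsf T}$, $(1,1)^{\mathsf T}$ in order of decreasing multiplicity. Their positions are $\mathcal P$, $\mathcal R_1$, $\mathcal O_1$.

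Finally, a coordinate $j$ with a zero column lies in every information set. Inequality (7) with $\mathcal F=\{j\}^c$ gives $x_j^f\ge f$, which is attained by downloading the whole node. The converse for the other nodes is unchanged once such coordinates are added to every $\mathcal F$. ∎

**Example 3.** The binary $[7,5]$ code with column multiplicities $4,2,1$ in its parity-check matrix has $\Delta_f=6\psi_f(3/4)+\psi_f(1/2)$.

### C. Codes of Dimension Two

Let $k=2$. Nodes with $\boldsymbol g_j=\boldsymbol0$ store nothing, so we delete them. Group the remaining coordinates into classes of proportional columns. Let $\mathcal E_1$ and $\mathcal E_2$ be the two largest classes, with sizes $n_1\ge n_2$. Let $\mathcal E_0$ consist of the other $n_0=n-n_1-n_2$ coordinates. A nonnegative vector lies in $\mathcal B$ exactly when its sum is $2$ and its sum on each class is at most $1$.

**Theorem 3.** For every $[n,2]$ code without zero coordinates and every $f\ge2$,

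$$\Delta_f(\mathcal C)=\begin{cases}2\phi_f(2/n),&n_1\le n/2,\\2\phi_f\big(1/(n-n_1)\big),&n_1>n/2,\ n_2\le n_0,\\\min\{\Delta',\Delta''\},&n_1>n/2,\ n_2>n_0.\end{cases}$$

Here $\rho_1=1/n_1$, $\rho_2=1/n_2$, $\alpha=n_0/(n_1-n_2)$, $\xi=1/(n_1-1)$, and

$$\begin{aligned}\Delta'&=(1+\alpha)\phi_f(\rho_1)+(1-\alpha)\phi_f(\rho_2),\\\Delta''&=(n_1+n_0)\xi+(1-n_0\xi)\phi_f(\rho_2).\end{aligned}$$

In each case, the protocol of Theorem 1 attains this cost.

*Proof:* In the first case, $\mathcal B$ contains the constant vector.

In the second case, put $\rho=1/(n-n_1)$. The vector equal to $\rho_1$ on $\mathcal E_1$ and to $\rho$ elsewhere lies in $\mathcal B$, so Corollary 1 gives achievability. With this vector and $\mathcal F=\mathcal E_1$, (7) yields $x^t(\mathcal E_1^c)\ge\phi_t(\rho)$. As $n_2\le n_0$, the vector equal to $0$ on $\mathcal E_1$ and to $2\rho$ elsewhere also lies in $\mathcal B$. Using it with $\mathcal F=\emptyset$ gives

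$$x^f(\mathbb N_n)\ge2+2\rho\,\phi_{f-1}(\rho)=2\phi_f(\rho).$$

We turn to the third case. Here $n_0+n_2\le n_1-1$ and $n_0\le n_2-1$.

*A plan of cost $\Delta'$.* Let $\mathcal I$ consist of a uniform node of $\mathcal E_1$ and an independent second node, chosen as follows.

- With probability $1-\alpha$, the second node is uniform in $\mathcal E_2$. The ratios are $\rho_2$ on $\mathcal E_2$ and $\rho_1$ elsewhere.
- With probability $\alpha$, all ratios are $\rho_1$. Each node of $\mathcal E_2$ is chosen with probability $\rho_1$, and each node of $\mathcal E_0$ with probability $\rho_1/\alpha$. These probabilities sum to one.

With widths equal to the ratios, (2) and the spanning requirement hold. The cost is $\mathbb E\sum_{j\in\mathcal I}\phi_f(\sigma_j)=\Delta'$.

*A plan of cost $\Delta''$.* Let $\mathcal I$ consist of uniform nodes of $\mathcal E_1$ and $\mathcal E_2$. Use the pair $(\sigma,w)=(\rho_2,\rho_2(1-n_0\xi))$ on $\mathcal E_2$, and $(0,\xi)$ elsewhere. Condition 1 holds because $(n_0+n_2)\xi\le1$, and Condition 2 is immediate. The vector $\boldsymbol b$ has sums $1$, $1-n_0\xi$, and $n_0\xi$ on $\mathcal E_1$, $\mathcal E_2$, and $\mathcal E_0$, so it lies in $\mathcal B$. The cost is $\Delta''$.

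*Converse.* Put $N=f-1$ and $G_t=h^t(\mathcal E_2)$. Let $x_t$ be the average of $x_j^t$ over $j\in\mathcal E_2$. For $t\le N$, (6) gives

$$x_j^t\le G_t\quad(j\notin\mathcal E_2),\qquad h^t(\mathcal E_1)\ge x_t,\qquad h^t(\emptyset)\ge x_t+G_t.$$

Apply (5) with $\mathcal F=\mathcal E_1$ and with $\mathcal F=\emptyset$. For $1\le t\le N$, we obtain

$$s_t\triangleq n_0G_t+n_2x_t-1-x_{t-1}\ge0,\qquad n_1G_t+s_t\ge1+G_{t-1}.$$

Let $\epsilon_t=\xi-G_t$. This sequence is nonincreasing, and

$$\epsilon_0=\xi,\qquad\epsilon_t\le\rho_1(\epsilon_{t-1}+s_t).\tag{13}$$

By (5) with $t=f$, the cost is at least $2+x_N+G_N$. Solving the definition of $s_t$ recursively for $x_N$ shows that this equals $\Delta''+\Phi$, where

$$\Phi=-\epsilon_N+\sum_{t=1}^N\rho_2^{f-t}(n_0\epsilon_t+s_t).$$

Let $\Phi^*$ be the value of this expression at $\epsilon_t=\xi\rho_1^t$ and $s_t=0$. Summing the geometric series gives

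$$\Phi^*=\xi\big(\alpha\rho_2^N-(1+\alpha)\rho_1^N\big)=\Delta'-\Delta''.$$

The last step uses $1-\rho_i^N=(n_i-1)\psi_N(\rho_i)$. It remains to show that $\Phi\ge\min\{0,\Phi^*\}$.

If $\epsilon_N\le0$, monotonicity gives $\Phi\ge-\epsilon_N\big(1-n_0\psi_N(\rho_2)\big)$. This is nonnegative because $n_0\le n_2-1$.

If $\epsilon_N>0$, then all $\epsilon_t$ are positive. Define

$$\epsilon'_t=\epsilon_t-\sum_{l=1}^t\rho_1^{t+1-l}s_l\le\epsilon_t.$$

By (13), $\epsilon'_0=\xi$ and $\epsilon'_t\le\rho_1\epsilon'_{t-1}$. Since $\rho_2\ge\rho_1$,

$$\Phi\ge-\epsilon'_N+n_0\sum_{t=1}^N\rho_2^{f-t}\epsilon_t.$$

If $\epsilon'_N\le0$, this is nonnegative. Otherwise, $\epsilon'_N=\theta\xi\rho_1^N$ for some $\theta\in(0,1]$. Then $\epsilon_t\ge\epsilon'_t\ge\theta\xi\rho_1^t$ for all $t\le N$, and so $\Phi\ge\theta\Phi^*\ge\min\{0,\Phi^*\}$. ∎

**Example 4.** The binary $[7,2]$ code with classes of sizes $4,2,1$ has

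$$\Delta'=3-2^{-f}-2\cdot4^{-f},\qquad\Delta''=3-\tfrac43\,2^{-f}.$$

The first is smaller for $f=2$ and the second for $f\ge3$. Thus the optimal plan can change with the number of files.

Table I lists the rates of Examples 3 and 4. Neither code is a direct sum, so Protocol B of [6] does not apply. Both capacities decrease strictly with $f$, so a rate that does not depend on $f$, such as that of Protocol C, cannot attain them.

**Table I. PIR rates for $f=3$ files**

| Code | [4, Th. 1] | [6, Protocol A] | Theorem 1 (capacity) | MDS-PIR capacity |
|---|---|---|---|---|
| $[7,5]$, Example 3 | $0.4118$ | $0.4324$ | $160/361\approx0.4432$ | $0.4495$ |
| $[7,2]$, Example 4 | $0.5934$ | $0.6923$ | $12/17\approx0.7059$ | $0.7313$ |

## V. Conclusion

Nesting the side information lets one PIR protocol use several ratios on an arbitrary linear code with noncolluding nodes. The resulting rate is at least that of [4] and of Protocols A and B of [6]. For every number of files, it equals the capacity of all two-dimensional codes, all binary codes of redundancy two, and the star codes satisfying (8) and (9). We have not determined the capacity of a general linear code.
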